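# OPTIMAL NOISE AMPLIFICATION FOR TOTALLY POSITIVE MEASUREMENTS WITH OUTLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately an $m$-sparse vector of length $N$ can be recovered from $n$ totally positive measurements containing small noise and $K$ outliers. Let $Q=N(m+K)/(nm)$ and $4(m+K)\le n\le N$. We show that the least worst-case noise amplification, over all recovery methods and all totally positive matrices with columns of norm at most one, lies between $(cQ)^{2m-1}$ and $(CQ)^{2m-1}$ with absolute constants $c,C>0$. A sampled Gaussian kernel attains the upper bound. We also prove that every $d$-dimensional Chebyshev space on $[0,1]$ contains a function of maximum norm one which is exponentially small in $\delta d$ outside a set of measure $\delta$.

## 1. Introduction

Sparse signals can be recovered from few measurements even if some of them are grossly wrong [18, 14, 3]. Let $A\in\mathbb R^{n,N}$, and let $\|x\|_0$ count the nonzero components of $x$. We consider data

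$$b:=Ax_0+z_0+e_0,\qquad \|x_0\|_0\le m,\quad \|z_0\|_2\le\varepsilon,\quad \|e_0\|_0\le K, \tag{1}$$

where $m\ge1$, $K\ge0$, and the outliers $e_0$ may have any size. Popilka, Setzer and Steidl [18, Proposition 2.2] proved that, for $\varepsilon=0$, the problem

$$\arg\min_{x,e}\ \|e\|_0+\|x\|_0\qquad\text{s.t.}\quad Ax+e=b$$

recovers $x_0$ if $n\ge2(m+K)$ and all square submatrices of $A$ are invertible. Their real example is the Gaussian Toeplitz matrix $(e^{-\sigma(j-l)^2})_{j,l}$. It qualifies because it is *totally positive*, i.e., all its minors are positive. We determine how much of this result survives for $\varepsilon>0$ if one may choose both the totally positive matrix and the recovery method.

The *noise amplification* of $A$ is

$$\kappa_{m,K}(A):=\inf_{\Psi}\ \sup_{x_0,z_0,e_0}\ \|\Psi(b)-x_0\|_2/\varepsilon ,$$

where $\Psi$ runs through all maps $\mathbb R^n\to\mathbb R^N$ and the supremum is taken over (1). It does not depend on $\varepsilon>0$. Let $\mathcal T_{n,N}$ be the set of *totally nonnegative* matrices, i.e., matrices without negative minors, whose columns have $\ell_2$-norm at most one. Set

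$$Q:=\frac Nn\Big(1+\frac Km\Big).$$

For $4(m+K)\le n\le N$ we prove

$$\frac1{6\sqrt m}\Big(\frac Q{144}\Big)^{2m-1}\ \le\ \inf_{A\in\mathcal T_{n,N}}\kappa_{m,K}(A)\ \le\ 32m^2\,(67Q)^{2m-1}. \tag{2}$$

The upper bound is attained by a Gaussian kernel of suitable width. Thus the example in [18] is optimal in its class up to a factor $C^m$, and $K$ outliers cost as much as discarding all but the fraction $m/(m+K)$ of the measurements. In particular, bounded amplification forces $N=O(n)$ and $K=O(m)$. By contrast, normalized Gaussian *random* matrices have bounded amplification with high probability once $n\ge C(m\log(eN/n)+K)$, cf. [14].

The exponent $2m-1$ is known from super-resolution with low-pass Fourier measurements and no outliers, cf. Donoho [9], Demanet and Nguyen [8], and Li and Liao [13]. These results use the explicit form of the kernel, as do the condition number bounds for real Vandermonde matrices in [1]. For the Gaussian kernel with outliers, exact recovery under separation conditions was proved in [3]. For more general classes, Delgado and Peña [7] compare the least singular values of collocation matrices of different totally positive bases of one space, and Marmary and Grussler [16] give failure criteria for basis pursuit. To our knowledge, the lower bound in (2) is new even for $K=0$.

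Our second result needs a sign condition only on the maximal minors. We show that every $d$-dimensional weak Chebyshev space on $[0,1]$ or $\{1,\dots,n\}$ contains, for each $0<\delta\le1$, a function $f$ with

$$\|f\|_\infty=1,\qquad |f|\le2e^{-c\delta d}\quad\text{outside a set of relative size at most }\delta, \tag{3}$$

where $c>0$ is absolute. Hence no such space satisfies a better Remez inequality than the one for trigonometric polynomials [10], apart from the constants. Benyamini, Kroó and Pinkus [2] studied the related question of how small a set can carry half of the $L^1$-norm of a function from a given space. We know of no earlier exponential bound valid for all Chebyshev spaces.

Section 2 proves the lower bound in (2), and Section 3 analyzes the Gaussian matrix. In Section 4 we prove (3) and apply it to error correction.

## 2. Totally Positive Matrices

We write $\bar\Omega$ for the complement of an index set $\Omega$. Further, $A|_\Omega$ is the restriction of $A$ to the rows in $\Omega$, and $A[I,J]$ is the submatrix with rows $I$ and columns $J$. We use three classical facts, cf. [11, 17].

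- (Whitney) Every totally nonnegative matrix is a limit of totally positive ones.
- (Fekete) A matrix is totally positive if all its minors with consecutive rows and consecutive columns are positive.
- (Hadamard–Fischer) A square totally nonnegative matrix $G$ satisfies $\det G\le\det G[I,I]\,\det G[\bar I,\bar I]$. Hence, if its entries are at most $1$, then all its minors are at most $1$ and all its principal minors are at least $\det G$.

First we express $\kappa_{m,K}$ through

$$s_{m,K}(A):=\min\big\{\|A|_{\bar\Omega}\,v\|_2:\ \|v\|_2=1,\ \|v\|_0\le2m,\ |\Omega|\le2K\big\}.$$

The argument is standard, cf. [8] for $K=0$.

**Lemma 2.1.** *We have $1/s_{m,K}(A)\le\kappa_{m,K}(A)\le2/s_{m,K}(A)$.*

*Proof.* Let $v,\Omega$ attain $s=s_{m,K}(A)$, and let $t>0$ satisfy $ts\le2\varepsilon$. We can write $tv=x_0-x_1$ and $tAv=e_1-e_0+2z$ with $m$-sparse $x_i$, $K$-sparse $e_i$ and $\|z\|_2\le\varepsilon$. Then $Ax_0-z+e_0=Ax_1+z+e_1$. So every method has error at least $t/2$ for $x_0$ or for $x_1$, which gives the lower bound.

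Conversely, any two signals $x_0,x_1$ which are consistent with $b$ satisfy $\|A|_{\bar\Omega}(x_0-x_1)\|_2\le2\varepsilon$ for some $|\Omega|\le2K$. Returning any consistent signal gives the upper bound. □

The next lemma differentiates a totally positive matrix. The construction is a discrete form of the derivative formula for Chebyshevian B-splines, cf. [4]. What we need from it are the two estimates in (4). Let $D:\mathbb R^{n-1}\to\mathbb R^n$ be given by $(Dy)_i=y_{i-1}-y_i$, where $y_0=y_n=0$. We use the same letter in every dimension and note that $\|D\|_2\le2$.

**Lemma 2.2.** *Let $P\in\mathbb R^{n,N}$, $n,N\ge2$, be totally positive with columns $p_j$ of sum one. Then there are a totally positive $P'\in\mathbb R^{n-1,N-1}$ with columns $p'_j$ of sum one and numbers $w_j>0$ such that*

$$p_{j+1}-p_j=w_jDp'_j,\qquad \sum_{j=1}^{N-1}w_j\le n-1,\qquad \|p'_j\|_2\le2\|p_j\|_2. \tag{4}$$

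*Proof.* Set $U_{ij}:=\sum_{l>i}P_{lj}$ for $i=0,\dots,n-1$. The upper triangular matrix of ones is totally nonnegative with principal minors $1$. Hence $U$ is totally positive by the Cauchy–Binet formula. Its row $0$ consists of ones.

Let $M_{ij}:=U_{i,j+1}-U_{ij}$ for $1\le i<n$, $1\le j<N$. By subtracting neighbouring columns we see that

$$\det M[I,\{j,\dots,j+t-1\}]=\det U[\{0\}\cup I,\{j,\dots,j+t\}]>0,\qquad |I|=t.$$

Thus $M$ is totally positive by Fekete's criterion. Let $w_j$ be the sum of its $j$-th column, and let $p'_j$ be this column divided by $w_j$. Then the identity in (4) holds, and

$$\sum_jw_j=\sum_{i=1}^{n-1}(U_{iN}-U_{i1})\le n-1.$$

Now fix $j$. Set $y:=w_jp'_j$, $y_0=y_n=0$, and $F_i:=\sum_{l\le i}P_{lj}$. The piecewise linear function on $[0,1]$ through the points $(F_i,y_i)$, $i=0,\dots,n$, has the slopes $1-P_{i,j+1}/P_{ij}$. They decrease in $i$ because the $2\times2$ minors of $P$ are positive. So this function is concave, and its integral is at least half its maximum:

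$$\tfrac12\|y\|_\infty\le\sum_{i=1}^{n-1}y_i\,\frac{P_{ij}+P_{i+1,j}}2\le\|y\|_2\|p_j\|_2 .$$

Therefore $\|y\|_2^2\le\|y\|_\infty\|y\|_1\le2w_j\|y\|_2\|p_j\|_2$, which is the last assertion. □

For a totally positive $A\in\mathbb R^{n,N}$ with columns $a_j$ and for $2\le k\le N$, define $\omega_{k,j}(A)\ge0$ by

$$\operatorname{dist}\big(a_j,\operatorname{span}\{a_{j+1},\dots,a_{j+k-1}\}\big)=\omega_{k,j}(A)^{k-1}\,\|a_j\|_2,$$

where the distance is Euclidean.

**Proposition 2.3.** *For every totally positive $A\in\mathbb R^{n,N}$ and $2\le k\le N$,*

$$\sum_{j=1}^{N-k+1}\omega_{k,j}(A)\le4n .$$

*Proof.* If $n<k$, then any $k-1$ columns span $\mathbb R^n$ and the sum is zero. Let $n\ge k$. Scaling the columns does not change $\omega_{k,j}$, so we may assume that they have sum one.

Apply Lemma 2.2 $k-1$ times, starting from $p_j^{(0)}=a_j$. Denote the columns and weights obtained in step $t$ by $p_j^{(t)}$ and $w_j^{(t)}$. Then

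$$w_j^{(t)}D^tp_j^{(t)}=D^{t-1}p_{j+1}^{(t-1)}-D^{t-1}p_j^{(t-1)} .$$

By induction, $w_j^{(1)}\cdots w_j^{(t)}D^tp_j^{(t)}$ is a linear combination of $a_j,\dots,a_{j+t}$ in which $a_j$ has the coefficient $(-1)^t$. Moreover, $\|D^tp_j^{(t)}\|_2\le4^t\|a_j\|_2$ by (4). Hence

$$\omega_{k,j}(A)\le4\big(w_j^{(1)}\cdots w_j^{(k-1)}\big)^{1/(k-1)}\le\frac4{k-1}\sum_{t=1}^{k-1}w_j^{(t)} .$$

Summing over $j$ and using (4) gives the assertion. □

To include outliers we apply this proposition to a random subset of the rows. The outliers are then placed on the few rows which the subset fails to control. The estimate for the leverage scores $\tau_i$ below is the one used for uniform row sampling by Cohen et al. [6].

**Theorem 2.4.** *Let $N\ge4m$ and $A\in\mathcal T_{n,N}$. Then*

$$\kappa_{m,K}(A)\ge\frac1{6\sqrt m}\Big(\frac Q{144}\Big)^{2m-1}.$$

*Proof.* We bound $s_{m,K}(A)$ from above. By continuity we may assume that $A$ is totally positive. Set $k:=2m$ and $\theta:=6m/(6m+K)$. Let $R$ contain each row index independently with probability $\theta$. Independently, choose $j$ uniformly from $\{1,\dots,N-k+1\}$.

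Let $\alpha_i:=(A_{ij},\dots,A_{i,j+k-1})^{\mathrm T}$ and

$$\tau_i:=\alpha_i^{\mathrm T}\Big(\sum_{l\in R\cup\{i\}}\alpha_l\alpha_l^{\mathrm T}\Big)^{\dagger}\alpha_i ,$$

where $\dagger$ denotes the pseudoinverse. For $v$ supported in $\{j,\dots,j+k-1\}$ and $i\notin R$, the Cauchy–Schwarz inequality gives

$$(Av)_i^2\le\tau_i\big(\|A|_Rv\|_2^2+(Av)_i^2\big). \tag{5}$$

The sum $\sum_{i\in R}\tau_i$ is the trace of a projection in $\mathbb R^k$, so it is at most $k$. Since $\tau_i$ is independent of the event $i\in R$, it follows that $\theta\sum_i\mathbb E\tau_i\le k$.

Consider

$$Z_1:=\omega_{k,j}(A|_R),\qquad Z_2:=\|a_j|_R\|_2^2,\qquad Z_3:=\sum_{i\notin R}\tau_i ,$$

where $Z_1:=0$ if $R$ is empty. By Proposition 2.3 and the preceding estimate,

$$\mathbb EZ_1\le\frac{4\theta n}{N-k+1}\le\frac{48}Q,\qquad \mathbb EZ_2\le\theta,\qquad \mathbb EZ_3\le\frac{k(1-\theta)}\theta=\frac K3 .$$

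Each $Z_i$ exceeds three times its bound with probability less than $1/3$. Hence we can fix $R$ and $j$ with $Z_1\le144/Q$, $Z_2\le3\theta$ and $Z_3\le K$.

By the definition of $\omega_{k,j}$ there is a vector $v$ supported in $\{j,\dots,j+k-1\}$ with $v_j=1$ and $\|A|_Rv\|_2^2=Z_1^{2k-2}Z_2$. The set $\Omega:=\{i\notin R:\tau_i>1/2\}$ has at most $2K$ elements. For $i\notin R\cup\Omega$ we get $(Av)_i^2\le2\tau_i\|A|_Rv\|_2^2$ from (5). Thus

$$\|A|_{\bar\Omega}\,v\|_2^2\le(1+2K)\,3\theta\Big(\frac{144}Q\Big)^{2k-2}\le36m\Big(\frac{144}Q\Big)^{2k-2}.$$

Since $\|v\|_2\ge1$, Lemma 2.1 completes the proof. □

## 3. The Gaussian Matrix

We now show that a Gaussian kernel matches Theorem 2.4 if its width is adapted to $m$ and $K$. Let

$$k:=2m,\qquad g:=1+\lfloor K/m\rfloor,\qquad \beta:=\frac1{4kg^2},\qquad \gamma:=(4g\sqrt k)^{-1/2},$$

and

$$A:=\gamma\,\big(e^{-\beta(i-ln/N)^2}\big)_{i=0,\dots,n-1;\ l=0,\dots,N-1}. \tag{6}$$

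If $n$ divides $N$, then $A/\gamma$ consists of every $(N/n)$-th row of the Toeplitz matrix from [18] with $\sigma=\beta n^2/N^2$. The matrix $A$ is totally positive, cf. [11]. It belongs to $\mathcal T_{n,N}$ because, for all real $u$,

$$\sum_{i\in\mathbb Z}e^{-2\beta(i-u)^2}\le1+\sqrt{\pi/(2\beta)}\le4g\sqrt k .$$

**Theorem 3.1.** *Let $4(m+K)\le n\le N$. Then the matrix (6) satisfies*

$$\kappa_{m,K}(A)\le32m^2(67Q)^{2m-1}.$$

*Proof.* Let $|\Omega|\le2K$, and let $v$ be supported in a set of $k$ indices. Fix one of them, $l_0$, and number the others $l_1,\dots,l_{k-1}$ by increasing distance from $l_0$. Then $|l_t-l_0|\ge t/2$. Set $u_t:=l_tn/N$.

Since $2kg\le4(m+K)\le n$, there is a block of $2kg$ consecutive rows containing $\lfloor u_0\rfloor$. Its rows $i$ satisfy $\beta(i-u_0)^2\le k$. Split the block into its $g$ residue classes modulo $g$, each with $2k$ rows. Since $|\Omega|<kg$, at most $kg/(k+1)$ classes contain more than $k$ elements of $\Omega$. So at least $g/(k+1)$ classes contain $k$ rows outside $\Omega$.

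Fix such a class and write these rows as $i_a=i_0+g\nu_a$, $a=1,\dots,k$, with distinct integers $\nu_a\ge0$. Expanding the squares in (6) yields

$$F_a:=\gamma^{-1}e^{\beta(i_a-u_0)^2}(Av)_{i_a}=v_{l_0}+\sum_{t=1}^{k-1}c_t\zeta_t^{\nu_a},\qquad \zeta_t:=e^{2\beta g(u_t-u_0)},$$

where the $c_t$ do not depend on $a$.

Consider the generalized Vandermonde determinant with exponents $\nu_a$ and nodes $\zeta,\zeta_1,\dots,\zeta_{k-1}$. Up to sign, it is the ordinary Vandermonde determinant times a Schur polynomial, and Schur polynomials have nonnegative coefficients, cf. [15, Chapter I]. Dividing by a nonzero constant, we obtain a polynomial

$$\varphi(\zeta)=\sum_{a=1}^k\varphi_a\zeta^{\nu_a}=S(\zeta)\prod_{t=1}^{k-1}(\zeta-\zeta_t),$$

where $S\ne0$ has nonnegative coefficients. Thus $\sum_a\varphi_aF_a=v_{l_0}\varphi(1)$ and

$$\frac{\sum_a|\varphi_a|}{|\varphi(1)|}\le\prod_{t=1}^{k-1}\frac{1+\zeta_t}{|1-\zeta_t|}=\prod_{t=1}^{k-1}\coth\big(\beta g|u_t-u_0|\big).$$

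Since $gN/n\le Q$, we have $\beta g|u_t-u_0|\ge t/(8kQ)$. By $\coth x\le1+1/x$ and $k^k/k!\le e^{k-1}$, the product is at most

$$\prod_{t=1}^{k-1}\frac{9kQ}t\le(9eQ)^{k-1}.$$

Consequently,

$$|v_{l_0}|\le\gamma^{-1}e^k(9eQ)^{k-1}\max_a|(Av)_{i_a}| .$$

We square this inequality and sum it over the admissible classes, and then over the $k$ choices of $l_0$. The result is

$$\|v\|_2^2\le4e^2k^{3/2}(k+1)\,(9e^2Q)^{2k-2}\,\|A|_{\bar\Omega}\,v\|_2^2 .$$

Since $9e^2<67$ and $4e\,k^{3/4}(k+1)^{1/2}\le32m^2$, the assertion follows from Lemma 2.1. □

Theorems 2.4 and 3.1 together prove (2).

## 4. Chebyshev Spaces

Let $X$ be $[0,1]$ or $\{1,\dots,n\}$, and let $\mu$ be the uniform probability measure on $X$. A $d$-dimensional space $V$ of continuous real functions on $X$ is a *weak Chebyshev space* if it has a basis $u_1,\dots,u_d$ with

$$\Delta(T):=\det\big(u_j(t_i)\big)_{i,j=1}^d\ge0\qquad\text{for all }T=\{t_1<\dots<t_d\}\subset X .$$

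Examples are polynomials with any positive continuous weight, continuous splines, trigonometric polynomials, and the range of a totally positive matrix with full column rank.

We prepare the proof of (3) with two lemmas. The first one follows from Proposition 2.3.

**Lemma 4.1.** *Let $k\ge2$ and $h=17k$. Let*

$$G=\begin{pmatrix}G_{11}&G_{12}\\G_{21}&G_{22}\end{pmatrix},\qquad G_{ij}\in\mathbb R^{h,h},$$

*be totally nonnegative with entries at most $1$. Then $\det G_{12}\,\det G_{21}\le2^{-k(k-1)/2}$.*

*Proof.* We may assume that $G$ is totally positive. Write $I<I'$ if every element of $I$ is smaller than every element of $I'$. For $k$-element sets $I<I'$ and $J<J'$ we have

$$\det G[I,J]\,\det G[I',J']\ge\det G[I,J']\,\det G[I',J]. \tag{7}$$

Indeed, let $\Gamma_{ij}$ be the contiguous $k\times k$ minor of $G[I\cup I',J\cup J']$ with upper left corner $(i,j)$. The Desnanot–Jacobi identity gives $\Gamma_{ij}\Gamma_{i+1,j+1}\ge\Gamma_{i,j+1}\Gamma_{i+1,j}$. The product of these inequalities over $1\le i,j\le k$ telescopes to (7).

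Let $I:=\{1,\dots,k\}$ and $J_j:=\{j,\dots,j+k-1\}$ for $1\le j\le16k+1$. Apply (7) with $J=J_j$, $I'=h+J_j$ and $J'=h+I$. Its right-hand side is then a product of principal minors of $G_{12}$ and $G_{21}$. By the Hadamard–Fischer inequality,

$$\det G_{12}\,\det G_{21}\le\det G[I,J_j]\qquad\text{for all }j .$$

The matrix $E:=G[I,\{1,\dots,h\}]$ has $k$ rows, and its columns have norm at most $\sqrt k$. Orthogonalizing the columns in $J_j$ from right to left gives

$$\det G[I,J_j]\le k^{k/2}\prod_{t=2}^k\omega_{t,j+k-t}(E)^{t-1}\le k^{k/2}\Big(\frac1\rho\sum_{t=2}^k(t-1)\,\omega_{t,j+k-t}(E)\Big)^{\rho},$$

where $\rho:=k(k-1)/2$. By Proposition 2.3, the sum of the last bracket over all $j$ is at most $4k$. So the bracket is at most $1/4$ for some $j$. Since $k^{k/2}\le2^\rho$, the lemma follows. □

**Lemma 4.2.** *Let $M,q\ge1$, and let $X$ be partitioned into $M$ intervals, called cells. Let $Y_1,\dots,Y_M\subset X$ each have $8q$ points, at most $q$ of them in any cell. Then there are $a\ne b$ and $q$-element sets $Z_1<Z_2<Z_3<Z_4$ with $Z_1,Z_3\subset Y_a$ and $Z_2,Z_4\subset Y_b$.*

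*Proof.* Take a counterexample with minimal $M$. The assumptions force $M\ge8$. Among the runs of consecutive cells which contain at least $5q$ points of some $Y_a$, let $T$ have the fewest cells. By minimality, every $Y_b$ has fewer than $6q$ points in $T$. Hence it has at least $q$ points on one side of $T$.

Let $T_1$ be the shortest initial run of $T$ with at least $q$ points of $Y_a$. It contains fewer than $2q$ of them. Let $T_2$ consist of the next two cells, and let $T_3$ be the rest of $T$. Then $T_3$ contains more than $q$ points of $Y_a$.

Suppose that some $Y_b$, $b\ne a$, has $q$ points in $T_2$. Together with $q$ points of $Y_b$ on one side of $T$ and $q$ points of $Y_a$ in each of $T_1$ and $T_3$, they form the required pattern, possibly with $a$ and $b$ exchanged. Otherwise, we merge the two cells of $T_2$ and delete $Y_a$. This gives a smaller counterexample. □

**Theorem 4.3.** *Let $V$ be a $d$-dimensional weak Chebyshev space on $X$, and let $0<\delta\le1$. Then there are $f\in V$ and a union $S$ of at most $40$ intervals of $X$ such that*

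$$\mu(S)\le\delta,\qquad\|f\|_\infty=1,\qquad|f|\le2e^{-c\delta d}\ \text{ on }X\setminus S ,$$

*where $c=10^{-9}$.*

*Proof.* Set

$$k:=\Big\lfloor\frac{\delta d}{217600}\Big\rfloor,\qquad h:=17k,\qquad r:=40h,\qquad\eta:=2^{-(k-1)/2720}.$$

If $k\le1$, then $2e^{-c\delta d}\ge1$ and there is nothing to prove. Let $k\ge2$. We have $\eta\le2e^{-c\delta d}$ and $\eta^{2r}=2^{-k(k-1)/2}$. Suppose that the assertion is false. Then for every nonzero $f\in V$ and every admissible $S$,

$$|f(y)|>\eta\|f\|_\infty\qquad\text{for some }y\notin S. \tag{8}$$

We will construct a matrix which violates Lemma 4.1.

*Step 1: Lagrange functions.* Choose Fekete points, i.e., a $d$-element set $B$ which maximizes $\Delta$. Let $\ell_\xi\in V$, $\xi\in B$, be the corresponding Lagrange basis. For $y\notin B$, Cramer's rule gives

$$W(y,\xi):=|\ell_\xi(y)|=\Delta\big((B\setminus\{\xi\})\cup\{y\}\big)/\Delta(B)\le1 .$$

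Regard the order of $X$ as cyclic. Let $J\subset B$ and a finite set $Y\subset X\setminus B$ lie in disjoint arcs. List $Y$ along its arc in the positive direction, and $J$ along its arc in the negative direction. We claim that $W[Y,J]$ is totally nonnegative and arises from $(\ell_\xi(y))$ by sign changes of rows and columns.

Only the finite set $B\cup Y$ matters here. Moving its first point to the end and multiplying all function values at this point by $(-1)^{d-1}$ preserves every $\Delta(T)$. So we may assume that $J<Y$.

Let $\xi_1>\dots>\xi_t$ lie in $J$ and $y_1<\dots<y_t$ in $Y$. Then $\Delta(B)\det(\ell_{\xi_j}(y_i))$ is the collocation determinant of $B$ with each $\xi_i$ replaced, in its position, by $y_i$. Let $\nu(x)$ count the points of $B$ which are at most $x$. Moving $y_1,\dots,y_t$ in turn to their sorted positions takes $\sum_i(\nu(y_i)-\nu(\xi_i))$ transpositions. Hence all minors of $\big((-1)^{\nu(y)+\nu(\xi)}\ell_\xi(y)\big)$ are nonnegative, which proves the claim.

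*Step 2: Large minors.* Form $M_0:=\lfloor d/r\rfloor$ disjoint groups of $r$ consecutive points of $B$, and let $M:=\lceil M_0/2\rceil\ge d/(4r)$. The intervals spanned by the groups are disjoint. Keep the $M$ groups $J_1,\dots,J_M$ whose intervals $H_1,\dots,H_M$ are shortest. Then $\mu(H_a)\le1/M$.

Partition $X$ into $M$ cells of equal length. In the discrete case we use the sizes $\lfloor n/M\rfloor$ and $\lceil n/M\rceil$, and on $[0,1]$ each dividing point belongs to the cell on its right. Every cell has measure at most $2/M$, and every $H_a$ meets at most two cells. The union of one $H_a$ with at most $39$ cells has measure at most $80/M\le320r/d\le\delta$. So it is admissible in (8).

Fix $J_a=\{\xi_1,\dots,\xi_r\}$. We select points $y_1,\dots,y_r$ successively, in the manner of Leja points. Suppose that $y_1,\dots,y_{i-1}$ are chosen and that $(\ell_{\xi_j}(y_l))_{l,j<i}$ is invertible. Let

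$$f_i\in\ell_{\xi_i}+\operatorname{span}\{\ell_{\xi_1},\dots,\ell_{\xi_{i-1}}\}$$

vanish at these points. Since $f_i(\xi_i)=1$, we have $\|f_i\|_\infty\ge1$. Let $S_i$ be the union of $H_a$ and the cells which already contain $h$ chosen points. There are at most $39$ such cells. By (8) we find $y_i\notin S_i$ with $|f_i(y_i)|>\eta$. This point is new, and it is not in $B$ because $f_i$ vanishes on $B\setminus J_a$. Adding it multiplies the determinant by $f_i(y_i)$.

We obtain a set $Y_a\subset X\setminus(B\cup H_a)$ of $r$ points, at most $h$ in any cell. By Step 1,

$$\det W[Y_a,J_a]>\eta^r. \tag{9}$$

*Step 3: A crossing.* Lemma 4.2 with $q=5h$ gives $a\ne b$ and sets $Z_1<Z_2<Z_3<Z_4$ of size $5h$, taken alternately from $Y_a$ and $Y_b$. Each $Z_i$ misses one of $H_a,H_b$ and has at most $2h$ points in the other. The complement of $H_a\cup H_b$ consists of at most three intervals. Hence we can shrink each $Z_i$ to $h$ points lying in one of them.

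Now $J_a,J_b,Z_1,\dots,Z_4$ span six disjoint intervals, which we view as six points on a circle. The polygonal paths $Z_1J_aZ_3$ and $Z_2J_bZ_4$ have alternating endpoints, so they cross. After exchanging $a$ and $b$ if necessary, we therefore have $h$-element sets $Z\subset Y_a$ and $Z'\subset Y_b$ such that $J_a,J_b,Z,Z'$ occur in this cyclic order.

Choose $J\subset J_a$ such that $W[Z,J]$ is a principal submatrix of $W[Y_a,J_a]$. Choose $J'\subset J_b$ in the same way for $Z'$. By (9) and the Hadamard–Fischer inequality, both submatrices have determinant greater than $\eta^r$. By Step 1, the matrix

$$W[Z\cup Z',J\cup J']=\begin{pmatrix}W[Z,J']&W[Z,J]\\W[Z',J']&W[Z',J]\end{pmatrix}$$

is totally nonnegative with entries at most $1$. The product of the determinants of its off-diagonal blocks exceeds $\eta^{2r}=2^{-k(k-1)/2}$. This contradicts Lemma 4.1. □

We have not optimized $c$, but the order $\delta d$ of the exponent is best possible. For the trigonometric polynomials of period one and degree at most $(d-1)/2$, $d$ odd, Erdélyi's Remez inequality [10] states that

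$$\|f\|_\infty\le e^{C\delta d}\sup_{X\setminus S}|f|\qquad\text{whenever }\mu(S)\le\delta\le1/4,$$

with an absolute constant $C$.

We close with two consequences. The first concerns the correction of gross and small errors in redundant data, the problem of [5], here with noise measured in the maximum norm. The second applies, e.g., to the first $n$ rows of the cosine transform matrix used in [18].

**Corollary 4.4.** *Let $c$ be as in Theorem 4.3.*

*(i) Let $V\subset\mathbb R^n$ be a weak Chebyshev space of dimension $d$, and let $1\le K\le n/2$. Every method which estimates $f\in V$ from $f+z_0+e_0$, where $\|z_0\|_\infty\le\varepsilon$ and $\|e_0\|_0\le K$, has a worst-case error of at least $\frac\varepsilon2e^{2cKd/n}$ in the maximum norm.*

*(ii) Let $A\in\mathbb R^{n,N}$ have rank $n<N$, columns of $\ell_2$-norm at most one, and no two $n\times n$ minors of opposite sign. If $2m\le N$, then*

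$$\kappa_{m,0}(A)\ge\frac1{2N}\,e^{2cm(1-n/N)} .$$

*Proof.* (i) Take $f$ and $S$ from Theorem 4.3 with $\delta=2K/n$, and let $t:=\varepsilon e^{2cKd/n}$. Then $|tf|\le2\varepsilon$ outside a set of at most $2K$ indices. As in Lemma 2.1, the vectors $tf$ and $0$ can produce the same data.

(ii) After changing the sign of every second coordinate, $\ker A$ is a weak Chebyshev space of dimension $N-n$, cf. [12, Lemma 1.11]. Theorem 4.3 with $\delta=2m/N$ gives $f\in\ker A$ with $\|f\|_\infty=1$ and $|f|\le\lambda:=2e^{-2cm(1-n/N)}$ outside a set $S$ of at most $2m$ indices.

If $\lambda\ge1$, the assertion follows from $s_{m,0}(A)\le1$. Otherwise, let $v$ agree with $f$ on $S$ and vanish elsewhere. Then $\|v\|_2\ge1$ and $\|Av\|_2=\|A(v-f)\|_2\le N\lambda$. Now apply Lemma 2.1. □

## References

[1] B. Beckermann, *The condition number of real Vandermonde, Krylov and positive definite Hankel matrices*, Numer. Math., **85** (2000), 553–577.

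[2] Y. Benyamini, A. Kroó and A. Pinkus, *$L^1$-approximation and finding solutions with small support*, Constr. Approx., **36** (2012), 399–431.

[3] B. Bernstein and C. Fernandez-Granda, *Deconvolution of point sources: a sampling theorem and robustness guarantees*, Comm. Pure Appl. Math., **72** (2019), 1152–1230.

[4] D. Bister and H. Prautzsch, *A new approach to Tchebycheffian B-splines*, in "Curves and Surfaces with Applications in CAGD," Vanderbilt University Press, 1997.

[5] E. J. Candès and P. A. Randall, *Highly robust error correction by convex programming*, IEEE Trans. Inform. Theory, **54** (2008), 2829–2840.

[6] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford, *Uniform sampling for matrix approximation*, in "Proc. Innovations in Theoretical Computer Science," ACM, 2015, 181–190.

[7] J. Delgado and J. M. Peña, *Extremal and optimal properties of B-bases collocation matrices*, arXiv:1901.09768.

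[8] L. Demanet and N. Nguyen, *The recoverability limit for superresolution via sparsity*, arXiv:1502.01385.

[9] D. L. Donoho, *Superresolution via sparsity constraints*, SIAM J. Math. Anal., **23** (1992), 1309–1331.

[10] T. Erdélyi, *Remez-type inequalities on the size of generalized polynomials*, J. London Math. Soc., **45** (1992), 255–264.

[11] S. Karlin, "Total Positivity," Stanford University Press, Stanford, 1968.

[12] S. N. Karp, *Sign variation, the Grassmannian, and total positivity*, J. Combin. Theory Ser. A, **145** (2017), 308–339.

[13] W. Li and W. Liao, *Stable super-resolution limit and smallest singular value of restricted Fourier matrices*, Appl. Comput. Harmon. Anal., **51** (2021), 118–156.

[14] X. Li, *Compressed sensing and matrix completion with constant proportion of corruptions*, Constr. Approx., **37** (2013), 73–99.

[15] I. G. Macdonald, "Symmetric Functions and Hall Polynomials," 2nd edition, Oxford University Press, 1995.

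[16] M. V. Marmary and C. Grussler, *Tractable downfall of basis pursuit in structured sparse optimization*, arXiv:2503.19126.

[17] A. Pinkus, "Totally Positive Matrices," Cambridge University Press, 2010.

[18] B. Popilka, S. Setzer and G. Steidl, *Signal recovery from incomplete measurements in the presence of outliers*, Inverse Probl. Imaging, **1** (2007), 661–672.
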